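# Implicit Regularization in Tensor Factorization Has a Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor factorization trained from near-zero initialization is thought to search greedily for low tensor rank, however many components it has. We show that the outcome depends on the number of components $R$, and not monotonically. We construct a rank two tensor, with half of its $d^3$ entries observed, which gradient flow from vanishing Gaussian initialization completes exactly when $d^2\le R\le \exp(d^{1/2-\varepsilon})$. When $R\ge\exp(d^{1/2+\varepsilon})$, the same flow reaches a completion of rank $d/4+1$ with constant relative error. For sensing of orthogonal rank two tensors of order three, we determine the largest restricted isometry parameter that guarantees recovery. For $d^2\le R\le e^d$ it equals $\min\{\sqrt{\log R/d},\,1/\log R\}$, up to a factor $d^{o(1)}$. Thus no unconstrained width attains the dimension-free guarantee known for matrices. On the positive side, at every fixed order, suitably wide factorizations recover rank one tensors from the optimal $O(d)$ Gaussian measurements, and orthogonal tensors of any fixed rank from $d^{3+\varepsilon}$.

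## 1 Introduction

An overparameterized model can fit its training data in many ways, so whether it generalizes depends on which fit the optimizer finds. This *implicit regularization* is best understood in matrix factorization. There, gradient descent from small initialization recovers a low rank matrix whenever the measurements satisfy a restricted isometry property, with a parameter that depends on neither the dimension nor the width of the factorization (Li et al., 2018; Stöger & Soltanolkotabi, 2021; Soltanolkotabi et al., 2023). Once the initialization is small enough, extra width has no statistical cost.

Razin et al. (2021) began the corresponding theory for *tensor factorization*, which is equivalent to a two layer neural network with product pooling. They allowed arbitrarily many components, and showed that a component grows faster the larger it is. They proved that under certain conditions training first follows a trajectory of rank one tensors, and proposed that it continues as a greedy search for low tensor rank. This leaves open whether the search ends at a low rank solution, and whether it does so regardless of width.

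We show that width decides the answer, even for infinitesimal initialization. With too few components, none of them starts close enough to the ground truth to outrun the sampling error. With too many, the first step of the search succeeds and the second fails. We prove exact recovery between these extremes, and give matching examples of failure. The results concern unmodified gradient flow from independent Gaussian weights, followed until convergence.

The failure at large width has a simple cause. Among $R$ Gaussian components, the fastest ones leave the origin at times that differ by a fraction of about $1/\log R$. When the winner leaves, the runners-up are still infinitesimal, but they have grown enough to evolve about $\log R$ times faster than they did at the start. They all point at the term that has just been learned. From there they do not see the rest of the ground truth, only the sampling error. If this error has size $\delta$ and $\delta\log R\gg1$, they can use it to fit all the observations before any component finds the second term. The effect is absent in depth two matrix factorization, where the growth rate of a small component does not depend on its size.

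Section 2 sets up the model, and Section 3 reduces its dynamics to a race between components. Section 4 uses the race to prove recovery. Section 5 shows how recovery breaks down and derives the thresholds. Section 6 discusses earlier work, and Section 7 concludes. Full proofs are in Appendix A.

## 2 Tensor Factorization

We consider tensors of order $N\ge3$ whose modes have dimension $d$. A *component* is a tuple $w=(w^1,\dots,w^N)\in(\mathbb R^d)^N$, and we write $[w]:=w^1\otimes\cdots\otimes w^N$. Given a ground truth $\mathcal W^*$ and measurement tensors $\mathcal A_1,\dots,\mathcal A_m$, the loss is

$$\mathcal L(\mathcal W)=\tfrac12\sum\nolimits_{l=1}^m\langle \mathcal A_l,\mathcal W-\mathcal W^*\rangle^2. \tag{1}$$

This is *tensor sensing*. *Tensor completion* is the case in which each measurement reads one entry. Multiplying the loss by a constant only rescales time.

A factorization of *width* $R$ has end tensor $\mathcal W_e=\sum_{i=1}^R[w_i]$ and objective $\phi_R(w_1,\dots,w_R)=\mathcal L(\mathcal W_e)$. It is *unconstrained*, meaning that it can express every tensor, once $R\ge d^{N-1}$. We train it by gradient flow:

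$$\dot w_i=-\nabla_{w_i}\phi_R,\qquad w_i(0)=\alpha x_i, \tag{2}$$

where $x_1,\dots,x_R$ are independent standard Gaussian vectors in $(\mathbb R^d)^N$ and $\alpha>0$. Unless stated otherwise, probabilities refer to the $x_i$.

**Definition 1.** The factorization *selects* $\mathcal W$ if $\lim_{t\to\infty}\mathcal W_e(t)$ exists for all small enough $\alpha$, and tends to $\mathcal W$ as $\alpha\to0$.

**Definition 2.** The measurements satisfy the *$k$-restricted isometry property* ($k$-RIP) with parameter $\delta$ if $\big|\sum_l\langle\mathcal A_l,\mathcal X\rangle^2-\|\mathcal X\|^2\big|\le\delta\|\mathcal X\|^2$ for every $\mathcal X$ of tensor rank at most $k$.

Norms without a subscript are Euclidean (Frobenius).

## 3 Dynamical Characterization

This section describes the limit $\alpha\to0$ of the whole trajectory. We identify a tensor $\mathcal G$ with the multilinear function $\mathcal G(w):=\langle\mathcal G,[w]\rangle$. The *direction* $\hat w$ of a component is obtained by normalizing each of its vectors, and lies in the product $\mathbb S$ of $N$ unit spheres. For a tuple $\theta$ of $k$ components, let $\mathcal G_\theta:=-\nabla\mathcal L(\sum_i[\theta_i])$.

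**Definition 3.** A tuple $\theta$ is a *plateau* if it is a Morse–Bott minimum of $\phi_k$. That is, it lies on a manifold of critical points, and the Hessian at $\theta$ is positive semidefinite with kernel equal to the tangent space of that manifold. The empty tuple counts as a plateau. A *peak* of $\mathcal G$ is a nondegenerate local maximizer $u$ of $\mathcal G$ on $\mathbb S$ with $\mathcal G(u)>0$.

Each peak provides exactly one way of leaving a plateau.

**Lemma 1.** *Let $\theta$ be a plateau and $u$ a peak of $\mathcal G_\theta$. Up to a time shift, there is a unique gradient flow trajectory of $\phi_{k+1}$ of the form $(\theta(t),a(t)u(t))$, $t\in\mathbb R$, with $a(t)>0$ and $u(t)\in\mathbb S$, such that $(\theta(t),a(t),u(t))\to(\theta,0,u)$ as $t\to-\infty$. It is a limit of time shifts of the trajectories started at $(\theta,\alpha u)$.*

*Proof sketch (for proof see Subappendix A.3).* Existence follows from compactness. Two such trajectories, compared at equal values of $a$, satisfy a contraction estimate near $t=-\infty$. ∎

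We call this trajectory the *exit path* from $(\theta,u)$. It allows us to define a process that does not involve $\alpha$.

**Definition 4.** The *race* starts with $\theta$ empty and all components *waiting* at $x_1,\dots,x_R$. During a round, every waiting component follows

$$\frac{dx}{d\tau}=\nabla\mathcal G_\theta(x). \tag{3}$$

The round ends when one of them, the *winner*, blows up. The round is *regular* if the winner is unique, its direction converges to a peak $u$ of $\mathcal G_\theta$, and the exit path from $(\theta,u)$ converges to a plateau or to a point of zero loss. That limit becomes the new $\theta$, and the other components continue from their current positions.

**Theorem 1.** *Suppose the race reaches zero loss through regular rounds. Then the factorization selects the race's final end tensor. Moreover, as $\alpha\to0$, the distance from $\mathcal W_e(t)$ to the set of end tensors on the race's exit paths tends to zero uniformly in $t\ge0$.*

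*Proof sketch (for proof see Subappendix A.3).* In the time $\tau=\alpha^{N-2}t$, the rescaled small components $w_i/\alpha$ follow Equation (3). They exert a force $O(\alpha^N)$ on the large components for a time $O(\alpha^{2-N})$, which is too little to move them off a plateau. The winner then follows the exit path, within a vanishing amount of rescaled time. ∎

The race differs from a greedy search in that losers keep their progress. The next direction is the one reached first, and it need not be a good one.

## 4 Implicit Tensor Rank Minimization

We now give conditions under which the race finds the ground truth.

**Assumption 1.** $\mathcal W^*=\sum_{j=1}^r\lambda_j[u_j]$, where $\lambda_j>0$ and the vectors $u_1^n,\dots,u_r^n$ are orthonormal for each mode $n$.

**Theorem 2.** *Fix $N$, $r$, $\lambda_1,\dots,\lambda_r$ and $\varepsilon>0$. There is $c>0$ for which the following holds. Let Assumption 1 hold, let $R\ge d^2$, and let the measurements satisfy 2-RIP with parameter*

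$$\delta\le c\,\min\Big\{1,\ \Big(\frac{\log R}{d}\Big)^{(N-2)/2}\Big\}.$$

*Assume also one of the following:*

*(i) $r=1$;*

*(ii) $r=2$ and $\delta\le(\log R)^{-1-\varepsilon}$;*

*(iii) $\log R\ge d$ and $\delta\le(\log R)^{-1-\varepsilon}$.*

*Then the factorization selects $\mathcal W^*$ with probability $1-o(1)$ as $R\to\infty$, uniformly in $d$, $\mathcal W^*$ and the measurements.*

*Proof sketch (for proof see Subappendix A.4).* On each plateau, $\mathcal G_\theta$ is the sum of the unlearned terms and an error of spectral norm $O(\delta)$. A sign symmetry and Gaussian concentration show that the error barely affects a waiting component's coordinates along the $u_j$. For $r\ge2$ we must also control the runners-up. A tiny translation turns a close runner-up into a winner. There are at most $r$ winners, so close runners-up are unlikely to exist. ∎

Independent measurements with $\mathcal N(0,1/m)$ entries satisfy 2-RIP with parameter $\delta$, with probability $1-e^{-\Omega(d)}$, once $m\ge C_Nd/\delta^2$. This follows from Rauhut et al. (2017), since a rank two tensor has multilinear rank at most two in each mode. Substituting into Theorem 2 gives the following.

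**Corollary 1.** *Fix $N$, $r$, the $\lambda_j$ and $\varepsilon>0$, and let Assumption 1 hold. With $m$ Gaussian measurements, the factorization selects $\mathcal W^*$ with probability $1-o(1)$ as $d\to\infty$ in each of these cases:*

- *$r=1$, $m\ge Cd$ and $R\ge e^d$;*
- *$r=2$, $m\ge d^{3-4/N+\varepsilon}$ and $R=\lceil\exp(d^{1-2/N})\rceil$;*
- *$r$ is arbitrary, $m\ge d^{3+\varepsilon}$ and $R=\lceil e^d\rceil$.*

The first bound matches the number of degrees of freedom. In all three, the exponent stays bounded as the order grows, although there are $d^N$ unknowns. These are statistical guarantees, and we make no claim of computational efficiency.

## 5 Breakdown at Large Width

For $r\ge2$, Theorem 2 limits the width from above. We now show that this limit is real.

### 5.1 Tensor Completion

Let $K$ be a power of two, let $d$ be a multiple of $4K$, and let $H$ be a $K\times K$ Hadamard matrix. Give each index of a mode a label $(l,s,t)\in\{1,\dots,K\}\times\{\pm1\}^2$, using all labels equally often. An entry whose three indices have labels $(l_n,s_n,t_n)$ is observed when

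$$\chi:=s_1s_2s_3H_{l_2l_3}=+1.$$

Exactly half of the entries are observed. Fix distinct numbers $c_1,\dots,c_K\in[1/2,1]$. Let $e,v,f,h\in\mathbb R^d$ be the unit vectors proportional to $1$, $s$, $c_lt$ and $t$, respectively. Put

$$\mathcal W^*=2\,e\otimes e\otimes e+v\otimes f\otimes h.$$

This is a completion of minimal tensor rank, since varying $t_2$ and $t_3$ in an observed entry gives an observed matrix of rank two. Let $\mathcal W^\dagger$ be obtained by reversing the sign of the second term on every unobserved entry. It has tensor rank $K+1$, and $\|\mathcal W^\dagger-\mathcal W^*\|^2=\frac25\|\mathcal W^*\|^2$.

**Theorem 3.** *Fix $\varepsilon>0$. There is an absolute constant $C$ such that, with probability $1-o(1)$ as $K\to\infty$, uniformly in $d$ and $R$:*

*(i) if $16K^2\le R\le\exp(K^{1/2-\varepsilon})$, the factorization selects $\mathcal W^*$;*

*(ii) if $R\ge\exp(C\sqrt K\log^2K)$, the factorization selects $\mathcal W^\dagger$.*

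*Proof sketch (for proof see Subappendix A.6).* The sampling error has spectral norm of order $K^{-1/2}$, and the argument of Theorem 2 gives (i). For (ii), the first winner learns $2e^{\otimes3}$ and leaves more than $K+1$ fast runners-up whose first vector is close to $e$. On tensors of the form $e\otimes M$, the loss is that of a fully observed matrix of rank $K+1$. This matrix is factorized completely before any component reaches $v\otimes f\otimes h$. ∎

For $d=4K$, both ranges consist of unconstrained widths. A single problem then has a threshold at $\log R=d^{1/2+o(1)}$. Failure does not require a width exponential in $d$, because the bound in (ii) does not involve $d$. For $K$ large and fixed, and $d$ large enough, it covers every $R\ge d^2$.

Early stopping does not help. All exit paths in (ii) have end tensors of the form $e\otimes M$, so by Theorem 1 the reconstruction error is at least $1-o_\alpha(1)$ at all times. Nor is the search approximately greedy. The direction added in the second round has correlation $O(K^{-1/2})$ with the negative gradient, while a direction with correlation $1$ is available.

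### 5.2 Tensor Sensing

In sensing, both kinds of failure occur when a single measurement is missing.

**Theorem 4.** *For each $N\ge3$ there are $C,\delta_0>0$ for which the following holds. In each case below there is a problem, depending only on $N$, $d$ and $\delta$, with these properties. The ground truth satisfies Assumption 1 with $(\lambda_1,\lambda_2)=(2,1)$. There are $d^N-1$ measurements, which satisfy $k$-RIP with parameter $k\delta/2$ for every $k$. A tensor $\mathcal W^\dagger$ has zero loss and $\|\mathcal W^\dagger-\mathcal W^*\|\ge1$.*

*(i) (Too wide.) If $\delta\le\delta_0$ and $d\ge C/\delta$, then $\mathcal W^\dagger$ has rank at least $1/\delta$. It is selected with probability at least $1-\delta$ whenever $\log R\ge C\delta^{-1}\log^2(1/\delta)$.*

*(ii) (Too narrow.) If $C/d\le\delta<1$, then $\mathcal W^\dagger$ has rank $d-1$. It is selected with probability $1-o(1)$ as $d\to\infty$ whenever $R\ge d^2$ and $\log R\le\delta^2d/(C\log^2d)$.*

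*Proof sketch (for proof see Subappendix A.7).* We merge the measurement of the second term with that of a high rank tensor. Part (i) uses the runners-up, as in Theorem 3. In part (ii), the high rank tensor acts on almost all coordinates of a random component, and this outweighs the best initial alignment with the second term. ∎

Let $\delta^*(d,R)$ be the supremum of the $\delta<1$ with the following property. For all measurements satisfying 2-RIP with parameter $\delta$, every ground truth as in Assumption 1 with $(\lambda_1,\lambda_2)=(2,1)$ is selected with probability at least $1/2$.

**Corollary 2.** *For $N=3$, uniformly over $d^2\le R\le e^d$,*

$$\delta^*(d,R)=d^{o(1)}\min\Big\{\sqrt{\frac{\log R}{d}},\ \frac1{\log R}\Big\}.$$

*Its supremum over all $R\ge d^2$ is $d^{-1/3+o(1)}$, and this order is reached at $\log R=d^{1/3}$. For every $N\ge3$, we have $\delta^*(d,R)=d^{o(1)}/\log R$ when $d^{1-2/N}\le\log R\le d$, and $\delta^*(d,R)\le d^{-1/3+o(1)}$ for all $R\ge d^2$.*

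*Proof.* The lower bounds are Theorem 2(ii), with $\varepsilon$ arbitrarily small. For the upper bounds, apply Theorem 4(i) with $\delta=C'\log^2d/\min\{\log R,d\}$, and Theorem 4(ii) with $\delta=C'\log d\sqrt{\log R/d}$. When one of these values is too large for the theorem, the corresponding bound follows from $\delta^*\le1$. ∎

## 6 Related Work

For matrices, incremental learning and greedy low rank search were developed by Arora et al. (2019), Li et al. (2021) and Jin et al. (2023). Recovery with an overparameterized factorization was proved in the works cited in Section 1, and was extended to tubal tensor factorization by Karnik et al. (2025). Xiong et al. (2024) showed that overparameterization can slow convergence. In our setting it changes the solution.

For the CP factorization studied here, the starting point is Razin et al. (2021), whose conservation law and norm dynamics we use. Razin et al. (2022) and Hariz et al. (2022) extended those dynamics to deeper models. Wang et al. (2020) and Ge et al. (2021) analyzed modified gradient methods for fully observed tensors.

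Theorem 1 has close precedents, and we regard it as a tool. Kumar & Haupt (2025) constructed the first exit path for homogeneous networks. Kunin et al. (2025) proposed an alternation between dormant and active neurons as a general description of small initialization training. Closest is Yarotsky et al. (2026), who prove that blow-up times determine the entire trajectory for a fully observed orthogonal tensor. In that setting there is no sampling error, the terms decouple, and every width $R\ge r$ succeeds. Our results concern the coupling that incomplete observations introduce. We know of no earlier result in which excess width causes a failure of recovery at vanishing initialization.

Guarantees for gradient methods with incomplete or noisy tensor data typically fix the rank or alter the parameterization, and need sample sizes whose exponent grows with the order (Cai et al., 2019; Ben Arous et al., 2024; Ding et al., 2026). That subexponential computation can replace samples is known for tensor PCA (Wein et al., 2019). The increasing branch of Corollary 2 is a tradeoff of this kind, carried out by width. Leave-one-out and sign-flipping arguments for random initialization were used by Chen et al. (2019).

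## 7 Conclusion

Small initialization alone does not make tensor factorization minimize tensor rank. For a rank one ground truth, enough width gives recovery from an optimal number of measurements. From rank two onward, components that narrowly lose one round can overfit in the next, and recovery is guaranteed only within a window of widths. For orthogonal rank two tensors of order three, we determined both ends of that window up to subpolynomial factors.

The results have limits. We take $\alpha\to0$ first, without a rate. The recovery theorem assumes orthogonal terms. The failure examples are constructed, and we do not prove failure for uniformly sampled entries or for Gaussian measurements. For $N>3$, our bounds on the narrow side do not match. Finally, the factor $\log R$ comes from the spacing of Gaussian extremes, so it is natural to ask whether an initialization with heavier tails removes the upper limit on width.

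## A Deferred Proofs

### A.1 Notations

The letters $C,c$ denote positive constants that may change between lines. In Subappendices A.2 and A.3 they may depend on everything except $\alpha$ and time. Afterwards they depend only on $N$, $r$, the $\lambda_j$ and $\varepsilon$. We write $\Lambda:=\log R$, and a prime on a function denotes $d/d\tau$.

The spectral norm is $\|\mathcal G\|_\sigma:=\max_{\mathbb S}\mathcal G$. By multilinearity, the $p$-th derivative of $\mathcal G$ at $x$ has operator norm at most $C_N\|\mathcal G\|_\sigma\|x\|^{N-p}$. A *sign variant* of a component is obtained by negating an even number of its vectors. This operation commutes with all flows below.

Equation (2) reads $\dot w=\nabla\mathcal G_t(w)$, where $\mathcal G_t:=-\nabla\mathcal L(\mathcal W_e(t))$. Writing $\operatorname{grad}$ for the gradient on $\mathbb S$, any equation of this form gives

$$\frac{d}{dt}\|w^n\|^2=2\mathcal G_t(w),\qquad \frac{d}{dt}\hat w^n=\frac{\prod_{n'}\|w^{n'}\|}{\|w^n\|^2}\operatorname{grad}_n\mathcal G_t(\hat w). \tag{4}$$

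In particular, the differences between the $\|w^n\|^2$ are conserved (Razin et al., 2021).

We use two consequences of the Łojasiewicz inequality for the gradient flow of an analytic function. Bounded trajectories converge, and local minimizers are Lyapunov stable (see Absil & Kurdyka, 2006).

### A.2 Useful Lemmas

**Lemma 2.** *Let $\theta^*$ be a plateau of $\phi=\phi_k$. For $\theta,\tilde\theta$ near $\theta^*$,*

$$\langle\nabla\phi(\theta)-\nabla\phi(\tilde\theta),\theta-\tilde\theta\rangle\ge-C\big(\|\nabla\phi(\theta)\|+\|\nabla\phi(\tilde\theta)\|\big)\|\theta-\tilde\theta\|^2. \tag{5}$$

*If $\dot\theta=-\nabla\phi(\theta)+f$ on $[t_0,t_1]$ and $b:=\|\theta(t_0)-\theta^*\|+\int\|f\|$ is small enough, then $\sup\|\theta-\theta^*\|+\int\|\nabla\phi(\theta)\|\le Cb$.*

*Proof.* By the Morse–Bott lemma, $\phi=\phi(\theta^*)+\|\Phi\|^2$ near $\theta^*$ for a smooth submersion $\Phi$. Hence $\|\nabla\phi\|\asymp\|\Phi\|$. Convexity of the squared norm and Taylor expansion of $\Phi$ give

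$$\phi(\tilde\theta)\ge\phi(\theta)+\langle\nabla\phi(\theta),\tilde\theta-\theta\rangle-C\|\Phi(\theta)\|\,\|\theta-\tilde\theta\|^2.$$

Adding the same inequality with the points exchanged proves (5).

While $\theta$ is near $\theta^*$, we have $\frac d{dt}\|\Phi\|\le-c\|\Phi\|+C\|f\|$. Therefore $\int\|\Phi\|\le Cb$ and $\int\|\dot\theta\|\le Cb$. For small $b$, this keeps $\theta$ in the neighborhood. ∎

**Lemma 3.** *Suppose a solution of $x'=\nabla\mathcal G(x)$ blows up. Then its direction accumulates at a critical point $u$ of $\mathcal G$ on $\mathbb S$ with $\mathcal G(u)>0$, and $\mathcal G(x)\le\mathcal G(u)\prod_n\|x^n\|$ at all earlier times. If $u$ is a peak, the direction converges to $u$.*

*Proof.* The value $\mathcal G(x)$ is nondecreasing, and by (4) it must become positive. From then on $\mathcal G(\hat x)$ is nondecreasing. Near the blow-up the norms $\|x^n\|$ are comparable, so $\mathcal G(\hat x)'\asymp\|x\|^{N-2}\|\operatorname{grad}\mathcal G(\hat x)\|^2$. Also $\int\|x\|^{N-2}=\infty$, because $(\log\|x\|)'\le C\|x\|^{N-2}$. Since $\mathcal G(\hat x)$ is bounded, the gradient tends to zero along a sequence of times. This gives $u$, and the remaining claims follow from monotonicity. ∎

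The *schedule* of a race is the piecewise constant function $\tau\mapsto\mathcal G_\theta$, up to the time at which the race is stopped. Let $\Sigma_i$ be the schedule of the race run without component $i$. It is independent of $x_i$. The races with and without $i$ agree until $x_i$, driven by $\Sigma_i$, blows up. Thus, if this blow-up occurs, $i$ wins a round of the full race. If $i$ wins no round, $\Sigma_i$ is the full schedule.

**Lemma 4.** *Almost surely, no round has two winners.*

*Proof.* If $i$ takes part in the first tie, then $x_i$ blows up exactly at the end of one of the finitely many rounds of $\Sigma_i$. Condition on $\Sigma_i$. The flow map is a local diffeomorphism, so the position of $x_i$ at the start of that round has a density. Under a fixed $\mathcal G$, the blow-up time is homogeneous of degree $2-N$. Each of its finite level sets therefore meets every ray at most once, and has measure zero. ∎

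### A.3 Proofs of Lemma 1 and Theorem 1

We first treat a single round. Until uniqueness is proved, "an exit path" means any trajectory with the form and the limit stated in Lemma 1.

**Lemma 5.** *Consider gradient flows of $\phi_R$ indexed by a sequence $\alpha\to0$. Suppose that at times $t_\alpha$ the first $k$ components converge to a plateau $\theta^*$, and $w_i/\alpha\to x_i(0)$ for $i>k$. Let $x_i(\tau)$ solve (3) with $\mathcal G=\mathcal G_{\theta^*}$. Suppose that $x_{k+1}$ blows up at $\tau^*$ with direction converging to a peak $u$, and that the other solutions exist on $[0,\tau^*]$.*

*Then, along a subsequence, there are times $\bar t_\alpha$ such that the following holds locally uniformly in $t$. At time $\bar t_\alpha+t$, the first $k+1$ components converge to an exit path from $(\theta^*,u)$, and $w_i/\alpha\to x_i(\tau^*)$ for $i>k+1$.*

*Proof.* Write $\theta(t)$ for the first $k$ components and $w=w_{k+1}$. Fix $\tau<\tau^*$. While the waiting components are $O(\alpha)$, they force $\theta$ by $O(\alpha^N)$, and over the time $\tau\alpha^{2-N}$ this integrates to $O(\alpha^2)$. By Lemma 2, $\theta(t)=\theta^*+o(1)$ and $\mathcal G_t=\mathcal G+o(1)$. Gronwall's inequality then shows that the $w_i/\alpha$ converge to the $x_i$ uniformly up to rescaled time $\tau$. In particular, they do remain bounded.

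Let $\mathcal N$ be a small connected component of a superlevel set of $\mathcal G$, with $u$ in its interior. Take $\tau$ so close to $\tau^*$ that $\hat x_{k+1}(\tau)$ is interior to $\mathcal N$ and $B:=\|x_{k+1}(\tau)\|$ is large. By the conservation law, the norms $\|w^n\|$ are comparable while $\|w\|\ge B\alpha/2$.

Continue the flow until the first time $\bar t_\alpha$ at which $\|w\|=a_0$, a small constant. As long as $\|\mathcal G_t-\mathcal G\|$ is below a suitable constant, (4) shows that $\mathcal G(\hat w)$ increases on $\partial\mathcal N$. Hence $\hat w$ stays in $\mathcal N$, and $\frac d{dt}\|w\|\asymp\|w\|^{N-1}$. This stage therefore takes rescaled time $O(B^{2-N})$, during which the other $w_i/\alpha$ move by $O(B^{2-N})$. Moreover, $\int^t\|w\|^N\le C\|w(t)\|^2$, so Lemma 2 gives

$$\|\theta(t)-\theta^*\|\le C\|w(t)\|^2+o(1). \tag{6}$$

For small $a_0$, this maintains the required bound on $\|\mathcal G_t-\mathcal G\|$ up to $\bar t_\alpha$. Since $B$ can be taken arbitrarily large, $w_i(\bar t_\alpha)/\alpha\to x_i(\tau^*)$ for $i>k+1$. A bounded shift of time does not change this limit.

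Pass to a subsequence along which the state at $\bar t_\alpha$ converges. The duration of the last stage tends to infinity, so the limiting trajectory exists for all $t\le0$. It exists for $t\ge0$ because the objective is nonnegative. By the conservation law, its last component has the form $a(t)u(t)$. For $t\le0$ we have $u(t)\in\mathcal N$ and $\dot a\asymp a^{N-1}$. Thus $a\to0$ as $t\to-\infty$, and (6) gives $\theta(t)\to\theta^*$. Finally, nondegeneracy of the peak gives

$$\tfrac d{dt}\|u(t)-u\|\le a^{N-2}\big(-c\|u(t)-u\|+C\|\mathcal G_t-\mathcal G\|\big).$$

Since $\int_{-\infty}a^{N-2}=\infty$, it follows that $u(t)\to u$. ∎

*Proof of Lemma 1.* Lemma 5, applied to the initial points $(\theta,\alpha u)$, gives existence and the last claim.

Now take two exit paths, and mark the second with tildes. For very negative times $a$ is increasing. Reparameterize the second path so that both have the same $a(t)$. Put $D=\|\theta(t)-\tilde\theta(t)\|$ and $\nu=\|u(t)-\tilde u(t)\|$. The reparameterization multiplies velocities by $\mathcal G_t(u(t))/\tilde{\mathcal G}_t(\tilde u(t))=1+O(D+\nu)$.

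The force of the last component on $\theta(t)$ is $a^N$ times a smooth function of $(\theta(t),u(t))$. Using (5) and nondegeneracy of the peak, we get for very negative $t$

$$\dot D\le Ch\,(D+\nu),\qquad \dot\nu\le a^{N-2}(-c\nu+CD),$$

where $h=\|\nabla\phi_k(\theta(t))\|+\|\nabla\phi_k(\tilde\theta(t))\|+a^N$. By Lemma 2, $h$ is integrable at $-\infty$. Both $D$ and $\nu$ vanish at $-\infty$. Taking suprema over $(-\infty,t]$, the second inequality gives $\sup\nu\le C\sup D$. The first then gives $\sup D\le C(\int_{-\infty}^th)\sup D$. So $D=\nu=0$ for very negative $t$, and the paths coincide. ∎

*Proof of Theorem 1.* Take any sequence $\alpha\to0$ and apply Lemma 5 to the first round. Let $s_\alpha\to\infty$ so slowly that the convergence is uniform on $|t|\le s_\alpha$. At the times $\bar t_\alpha+s_\alpha$, the hypotheses of Lemma 5 hold for the next round.

After the last round, the state is within $o(1)$ of a zero of $\phi_R$. That zero is Lyapunov stable, so the flow stays within $o(1)$ of it and converges. Equation (6) covers the times between the windows $|t-\bar t_\alpha|\le s_\alpha$, which gives the uniform statement. Every sequence $\alpha\to0$ has a subsequence with these properties, and the theorem follows. ∎

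The next lemma identifies the exit paths in our examples.

**Lemma 6.** *Let $u_0,\dots,u_k\in\mathbb S$. Suppose that $s\mapsto\mathcal L(\sum_ls_l[u_l])$ is strictly convex, with a minimizer $s^*$ whose entries are positive. Suppose also that, for every $s$, each $u_l$ is a critical point on $\mathbb S$ of the tensor $\nabla\mathcal L(\sum_{l'}s_{l'}[u_{l'}])$. If $\theta$ is a plateau consisting of positive multiples of $u_0,\dots,u_{k-1}$, and $u_k$ is a peak of $\mathcal G_\theta$, then the exit path converges to $((s_l^*)^{1/N}u_l)_{l\le k}$.*

*Proof.* Tuples of nonnegative multiples of the $u_l$ form a closed invariant set. By Lemma 1 it contains the exit path, along which $s_l>0$ and $\dot s_l=-Ns_l^{2-2/N}\partial_l\mathcal L$. The function $\sum_l\int_{s_l^*}^{s_l}(q-s_l^*)q^{2/N-2}\,dq$ is proper on the open orthant. Its time derivative is $-N\langle s-s^*,\nabla_s\mathcal L\rangle\le-c\|s-s^*\|^2$. ∎

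### A.4 Proof of Theorem 2

#### A.4.1 Plateaus

For a proper subset $A\subset\{1,\dots,r\}$ of *learned* terms, consider

$$\mathcal G_A=\sum\nolimits_{j\notin A}\lambda_j[u_j]+\mathcal E_A,\qquad\|\mathcal E_A\|_\sigma\le C\delta. \tag{7}$$

Without the error, the Hessian on $\mathbb S$ at $u_j$, $j\notin A$, is $-\lambda_jI$. So for small $\delta$, a fixed neighborhood of each sign variant of $u_j$ contains exactly one critical point, and it is a peak. We call these the *peaks of term $j$*.

Suppose only one term $j$ is unlearned. At a critical point with value $\gamma>0$, the first order conditions show that the $n$-th vector is within $C\delta/\gamma$ of $\pm u_j^n$. Hence every critical point with value at least $C'\delta$ is a peak of term $j$.

**Condition (P).** For each $A$ there are a tensor $\mathcal G_A$ as in (7) and a class of plateaus, said to be of type $A$, with $\mathcal G_\theta=\mathcal G_A$. The empty tuple has type $\emptyset$. The exit path from a plateau of type $A$ through a peak of term $j\notin A$ converges to a plateau of type $A\cup\{j\}$, or to a factorization of $\mathcal W^*$ if no term remains.

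**Lemma 7.** *Under Assumption 1 and 2-RIP with small enough $\delta$, Condition (P) holds. Moreover, $\|\nabla\mathcal E_A(u_j)\|\le C\delta^2$ for $j\in A$.*

*Proof.* By polarization, $|\langle(\nabla^2\mathcal L-I)\mathcal X,\mathcal Y\rangle|\le\delta\|\mathcal X\|\|\mathcal Y\|$ for rank one tensors $\mathcal X,\mathcal Y$.

Consider $\psi=\mathcal L(\sum_{j\in A}a_j^N[\hat w_j])$ as a function of $a_j>0$ and $\hat w_j\in\mathbb S$. When $\delta=0$, the point $(\lambda_j^{1/N},u_j)_{j\in A}$ is critical, and the Hessian there is at least $cI$. Indeed, the first order variations are mutually orthogonal, and since $N\ge3$, the unlearned terms are orthogonal to all first and second order variations. For $\delta>0$, the first three derivatives of $\psi$ change by $O(\delta)$, with constants independent of $d$. So a ball of fixed radius $\rho_1$ about this point contains exactly one critical point. It is a nondegenerate minimum, at distance $O(\delta)$ from the center.

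The objective $\phi_{|A|}$ is the composition of $\psi$ with a submersion, so the tuple $(a_j\hat w_j)_{j\in A}$ is a plateau. We declare it to be of type $A$, along with its sign variants and reorderings. Then (7) holds. When $A$ is the full set, the critical point represents $\mathcal W^*$ exactly.

For $j\in A$, criticality gives $\nabla\mathcal G_A(\hat w_j)=0$. The unlearned terms have gradient $O(\delta^{N-1})$ at $\hat w_j$. Hence $\nabla\mathcal E_A$ is $O(\delta^2)$ at $\hat w_j$, and therefore also at $u_j$.

Along an exit path, let $\rho=\max_i\|\hat w_i-u_i\|$ over $i\in A\cup\{j\}$. While all $a_i^N\le2\lambda_i$, Equation (4) gives

$$\dot a_i=a_i^{N-1}\big(\lambda_i-a_i^N+O(\rho^2+\delta)\big),\qquad \tfrac d{dt}\hat w_i=a_i^{N-2}\big(-\lambda_i(\hat w_i-u_i)+O(\rho^2+\delta)\big).$$

Here a component's own tensor has zero gradient on $\mathbb S$ at its direction, and the other terms contribute $O(\rho^{N-1})$. For $\delta\ll\rho_0\ll\rho_1$, the region $\{\rho\le\rho_0,\ a_i^N\le2\lambda_i\}$ is thus invariant, and it contains the start of the exit path. Eventually every $|a_i^N-\lambda_i|$ is $O(\rho_0^2+\delta)$. The path then stays in the ball of radius $\rho_1$, and converges to its only critical point. ∎

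#### A.4.2 The Race

Theorem 2 follows from Theorem 1, Lemma 7 and the next proposition.

**Proposition 1.** *Assume Condition (P) and the bounds on $\delta$ and $R$ in Theorem 2. In case (iii), assume also the last claim of Lemma 7. Then with probability $1-o(1)$, the race reaches $\mathcal W^*$ in $r$ regular rounds.*

*Proof.* Rescale space and time so that $x_i\sim\mathcal N(0,\frac N{2\Lambda}I)$, with (3) unchanged. Write $x=y+\xi$, where $y=\Pi x$ is the projection onto the $Nr$ coordinates $\langle x^n,u_j^n\rangle$. Let $y_j\in\mathbb R^N$ be the block belonging to term $j$. Set

$$T_j=\frac1{(N-2)\lambda_j},\qquad B=C\sqrt{1+d/\Lambda},\qquad \eta=\delta B^{N-2}.$$

The hypothesis on $\delta$ makes $\eta$ as small as we wish. We will choose constants $1\gg\kappa\gg\kappa_1\gg\kappa_2$ in this order, and then take $\eta$ smaller still.

Stop the race if a winner's direction does not converge to a peak of an unlearned term. Stop it also if some term $j$ is still unlearned at its *deadline* $(1+\kappa_1)T_j$. There are then at most $r$ rounds, of total length $O(1)$. In Steps 1 to 3 we fix a schedule of such a race, write $\mathcal E_\tau$ for its error tensor, and study one independent component.

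**Step 1: the error is a small perturbation.** Let $\xi_\circ$ solve $\xi_\circ'=(I-\Pi)\nabla\mathcal E_\tau(\xi_\circ)$ with $\xi_\circ(0)=\xi(0)$. Call $\xi(0)$ *typical* if $\|\xi(0)\|\le B$ and $\|\Pi\nabla\mathcal E_\tau(\xi_\circ(\tau))\|\le C\eta$ for all $\tau$. We claim that this has probability $1-O(R^{-2})$.

The norm bound is standard. On the ball $\|\xi(0)\|\le B$, smallness of $\eta$ keeps $\|\xi_\circ\|\le2B$ and makes $\xi_\circ(\tau)$ a 2-Lipschitz function of $\xi(0)$. Let $F$ be the coordinate of $\nabla\mathcal E_\tau(\xi_\circ(\tau))$ along $u_j^n$. It is $C\eta$-Lipschitz on this ball. Negating the vectors of $\xi(0)$ in mode $n$ and in one other mode commutes with the flow and negates $F$.

Extend $F$ by composing it with the projection onto the ball. The extension is Lipschitz and has mean zero. Gaussian concentration gives $|F|\le C'\eta$ except with probability $R^{-4}$. Within a round, $|dF/d\tau|\le C\eta^2B$. A union bound over $O(B)=O(\sqrt d)$ times proves the claim.

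For typical $\xi(0)$, the difference $\zeta=x-\xi_\circ$ starts at $y(0)$ and satisfies

$$\zeta'=\sum\nolimits_{j\text{ unlearned}}\lambda_j\nabla[u_j](\zeta)+f,\qquad\|f\|\le C\eta(1+\|\zeta\|)^{N-1}. \tag{8}$$

Indeed, $f=\nabla\mathcal E_\tau(\xi_\circ+\zeta)-\nabla\mathcal E_\tau(\xi_\circ)+\Pi\nabla\mathcal E_\tau(\xi_\circ)$.

**Step 2: only aligned components grow.** With $f=0$, the blocks decouple. While $j$ is unlearned, $V=\|y_j\|^2/N$ satisfies $V'=2\lambda_j\prod_ny_j^n\le2\lambda_jV^{N/2}$. So if $\|y(0)\|^2\le N$, block $j$ can blow up by time $T_j$ only when $y(0)$ is a sign variant of $u_j$. Compactness in $\mathbb R^{Nr}$ and Gronwall's inequality give $\kappa_1>0$ such that, for small $\eta$:

(a) *If $\|y(0)\|^2\le N(1+\kappa_1)$, and $y(0)$ is at distance at least $\kappa/4$ from every sign variant of every $u_j$, then $\zeta$ stays bounded throughout the schedule.*

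Next let $\|y(0)-u_j\|\le\kappa/2$. Sign variants are treated identically. Write $\zeta=su_j+\omega$ with $\omega\perp u_j$. The Hessian $H_j$ of the function $[u_j]$ at $u_j$ equals $\mathbf 1\mathbf 1^\top-I$ on block $j$ and vanishes elsewhere. It has eigenvalue $N-1$ along $u_j$, and is negative semidefinite on $u_j^\perp$. While $j$ is unlearned and $\|\omega\|\le\kappa s$, expanding (8) with $\eta\le\kappa^2$ gives

$$s'=\lambda_js^{N-1}\big(1+O(\kappa^2)\big),\qquad\|\omega\|'\le C\kappa^2s^{N-1}. \tag{9}$$

So the cone $\|\omega\|\le\kappa s$ is invariant. Together with Lemma 3, this shows:

(b) *If such a component blows up while $j$ is unlearned, its direction converges to a peak of term $j$. If $j$ stays unlearned, it does blow up by time $(1+C\kappa)T_j$.*

Statement (b) also holds with $\kappa_2$ in place of $\kappa$.

**Step 3: close runners-up are rare.** This step is needed only in cases (ii) and (iii). Put $g=\Lambda^{-1-\varepsilon/3}$, and define $M$ by $M^{N-2}=\Lambda^{1+\varepsilon/2}$. Then $\delta M^{N-2}=o(1)$.

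Suppose the schedule learns $j$ at time $\tau_j$. Let $\mathcal B_j$ be the set of initial points with typical $\xi(0)$ and $\|y(0)-u_j\|\le\kappa/4$ whose solutions survive to $\tau_j$ and have $s(\tau_j)>M$. We claim that for $x\in\mathcal B_j$ and $h\in[g,1/\Lambda]$, the solution started at $x+hu_j$ blows up before $\tau_j$.

Write the difference of the two solutions as $\sigma u_j+\nu$, with $\nu\perp u_j$. Initially $\sigma=h$ and $\nu=0$. While $\|\nu\|\le\sigma\le\kappa s$, the Hessian of $\mathcal G_A$ on the segment between the solutions is $s^{N-2}(\lambda_jH_j+O(\kappa))$. Hence

$$\sigma'\ge\lambda_j(N-1-C\kappa)s^{N-2}\sigma,\qquad\|\nu\|'\le C\kappa s^{N-2}\sigma.$$

So $\|\nu\|\le\sigma$ persists, and by (9), $\sigma/s\ge chs^{N-2-C\kappa}$. Thus $\sigma=\kappa s$ at some time when $s\le Cg^{-1/(N-2-C\kappa)}$.

At that time, $s^{2-N}$ is smaller for the translated solution by the factor $(1+\kappa)^{2-N}$. By (9), it decreases at rate $(N-2)\lambda_j(1+O(\kappa^2))$ for both solutions. So it reaches zero for the translated solution while the original retains a fraction $c\kappa$ of its value. The blow-up therefore occurs while $s\le C\kappa^{-1}g^{-1/(N-2-C\kappa)}$. This is less than $M$ if $\kappa$ is small in terms of $\varepsilon$ and $\Lambda$ is large, which proves the claim.

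By the claim, the translates $\mathcal B_j+lgu_j$ with $1\le l\le1/(g\Lambda)$ consist of points that blow up. They are pairwise disjoint, since points of $\mathcal B_j$ survive to $\tau_j$. These translations change the Gaussian density on $\mathcal B_j$ by a bounded factor. Therefore

$$\Pr(x\in\mathcal B_j)\le Cg\Lambda\,\Pr(x\text{ blows up under the schedule}).$$

Apply this to $x_i$ and $\Sigma_i$, and sum over $i$. Each $x_i$ that blows up under $\Sigma_i$ wins a round, and almost surely there are at most $r$ winners. So the probability that some $x_i$ lies in its set $\mathcal B_j$, for some $j$ and some sign variant, is $O(g\Lambda)=o(1)$.

**Step 4: conclusion.** With probability $1-o(1)$, all of the following hold:

- there are no ties;
- every $x_i$ is typical for $\Sigma_i$ and has $\|y(0)\|^2\le N(1+\kappa_1)$;
- for each $j$, more than $r$ components start with $y(0)$ within $\kappa_2/2$ of $u_j$;
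- in cases (ii) and (iii), no $x_i$ lies in a set $\mathcal B_j$.

The norm bound fails for one component with probability $R^{-1-\kappa_1+o(1)}$. The ball in the third item has probability at least $R^{-1+c}$.

No deadline is reached. Otherwise, some component from the third item wins no round, so it is driven by the full schedule. By (b) it would blow up by $(1+C\kappa_2)T_j<(1+\kappa_1)T_j$, a contradiction.

Now consider any winner. By (a), it starts near a sign variant of some $u_j$. If $j$ is unlearned when it wins, the round is regular by (b) and Condition (P). This settles case (i). Otherwise $j$ was learned earlier, and $s(\tau_j)\le M$.

In case (ii), the winner then enters the last round with norm at most $C(M+B)$. Suppose its direction does not converge to a peak of the remaining term. By Lemma 3 and the remark after (7), $\mathcal G_A(x)\le C\delta\|x\|^N$ throughout the round. By (4), blow-up then takes time at least $c/(\delta M^{N-2}+\eta)$, which exceeds the deadline. So the round is regular.

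In case (iii) we show that such a component cannot win at all. Here $B=O(1)$, so before $\tau_j$ the error exerts a force of at most $C\delta s^{N-1}$. By (9), its integral is at most $C\delta M=o(1)$. The other blocks start with norm at most $\kappa$, so for small $\kappa$ they stay below $2\kappa$ until the last deadline, provided the total error force is $o(1)$. Within block $j$, differences of squared coordinates change by at most $C\int\delta s^N\le C\delta s^2$. The coordinates therefore differ by $O(1/s+\delta s)=O(1)$.

Thus $x=s(\tau_j)u_j+O(1)$ at time $\tau_j$. For as long as this remains true afterwards, Lemma 7 gives

$$\|\nabla\mathcal E_\tau(x)\|\le C\big(\delta^2M^{N-1}+\delta M^{N-2}\big)=o(1),$$

where we used $N-1\le2(N-2)$. So it remains true until the last deadline, and the component does not blow up.

All rounds are therefore regular, and each learns a new term. ∎

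### A.5 Overfitting by Runners-Up

Both failure examples have the following structure. Choose orthonormal coordinates in each mode. In modes $n\le N-2$, single out two coordinates $z_n$ and $\bar z_n$, along unit vectors $e$ and $v$. In the last two modes, single out coordinates $a_0,\dots,a_K$ and $b_0,\dots,b_K$, and let the vectors $\bar a,\bar b$ collect the others. Put $z=\prod_nz_n$ and $\bar z=\prod_n\bar z_n$. Let $\mathcal U_l$ be the unit rank one tensor with $\mathcal U_l(x)=za_lb_l$. For $k=0,\dots,K$, consider

$$\mathcal G_k(x)=z\sum_{l=k}^K\gamma_{k,l}\,a_lb_l+\bar z\,\bar a^\top B_k\bar b,\qquad\gamma_{k,k}>\gamma_{k,l}>0\ \text{ for } l>k. \tag{10}$$

The direction of $\mathcal U_k$ is a peak of $\mathcal G_k$, because $\gamma_{k,k}$ is strictly largest and the barred term vanishes there to order $N\ge3$.

We say that a problem has a *decoy path* to $\mathcal W^\dagger$ if the following holds. Round $0$ is driven by $\mathcal G_0$. If round $k<K$ is won in the direction of $\mathcal U_k$, the exit path converges to a plateau with tensor $\mathcal G_{k+1}$. If round $K$ is won in the direction of $\mathcal U_K$, the exit path converges to a factorization of $\mathcal W^\dagger$, which has zero loss.

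#### A.5.1 Preliminary Lemma

**Lemma 8.** *Let $\theta$ represent $m_0\mathcal U_0,\dots,m_{k-1}\mathcal U_{k-1}$, with $\mathcal G_\theta=\mathcal G_k$ and $\min_lm_l>\gamma_{k,k}$. Suppose there is $\mathcal D\in\operatorname{span}(\mathcal U_0,\dots,\mathcal U_{k-1})$ with $\|\mathcal D\|<1$ such that every first order variation $\mathcal X$ of the end tensor satisfies $\nabla^2\mathcal L[\mathcal X,\mathcal X]\ge\|\mathcal X\|^2-\langle\mathcal D,\mathcal X\rangle^2$. Then $\theta$ is a plateau.*

*Proof.* Write $\mathcal X=e^{\otimes(N-2)}\otimes\Delta+\mathcal X_\perp$, where $\mathcal X_\perp$ comes from moving the first $N-2$ vectors off $e$. The two summands are orthogonal, and $\mathcal X_\perp=0$ only if those moves vanish. Partition $\Delta$ according to the first $k$ coordinates, so that $\Delta_{22}=0$.

The Hessian of $\phi_k$ is $\nabla^2\mathcal L[\mathcal X,\mathcal X]-2\langle\mathcal G_k,\mathcal X_2\rangle$, where $\mathcal X_2$ is the second order term of the end tensor. The barred part of $\mathcal G_k$ contributes nothing, since all barred coordinates of $\theta$ vanish and $N\ge3$. Let $\Gamma=\operatorname{diag}(\gamma_{k,l})$, padded with zeros. Then

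$$2\langle\mathcal G_k,\mathcal X_2\rangle=2\langle\Gamma,\Delta_{21}\operatorname{diag}(m)^{-1}\Delta_{12}\rangle\le\frac{\gamma_{k,k}}{\min_lm_l}\big(\|\Delta_{21}\|^2+\|\Delta_{12}\|^2\big).$$

Also $|\langle\mathcal D,\mathcal X\rangle|\le\|\mathcal D\|\|\Delta_{11}\|$. So the Hessian is at least $c\|\mathcal X\|^2$ for some $c>0$, and its kernel is $\{\mathcal X=0\}$.

Consider the nearby tuples that have the same end tensor and whose first $N-2$ vectors are parallel to $e$. They form a fiber of a submersion onto the rank $k$ matrices, and its tangent space is $\{\mathcal X=0\}$. By (10), all of them are critical points. ∎

#### A.5.2 The Race Follows the Decoy Path

Under (10), the barred and unbarred coordinates evolve independently. Let $p_l$ and $q_l$ be the *initial* values of $(a_l+b_l)/\sqrt2$ and $(a_l-b_l)/\sqrt2$. They are independent standard Gaussians. Put $S_l=\int z\gamma_{k,l}\,d\tau$, where $k$ is the current round and $\gamma_{k,l}=0$ for $l<k$. Then $(a_l\pm b_l)/\sqrt2$ equal $e^{S_l}p_l$ and $e^{-S_l}q_l$, and

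$$z_n^2=z_n(0)^2+\tfrac12\sum\nolimits_{l=0}^K\big[(e^{2S_l}-1)p_l^2+(e^{-2S_l}-1)q_l^2\big]. \tag{11}$$

If the unbarred coordinates blow up in round $k$, then $\int z\to\pm\infty$. Almost surely $p_kq_k\ne0$, so the coordinates with index $k$ dominate. Hence, *as long as all barred coordinates stay bounded, the race almost surely follows the decoy path.* It remains to show that the race finishes in time.

**Proposition 2.** *Suppose a problem has a decoy path, and that for some $\beta>0$:*

1. *$\gamma_{0,0}=2$, $\gamma_{0,l}\le C\beta$ for $l\ge1$, $\sum_l\gamma_{0,l}^2\le C$, and $\gamma_{k,K}\ge c\beta$ for all $k$;*
2. *$\|B_k\|\le C$ for all $k$, and $B_0$ has one singular value equal to $1$ and the others at most $C\beta$;*
3. *$K\le C\beta^{-N/(N-2)}$.*

*If $\beta$ is small enough and $\Lambda\ge C'\beta^{-1}\log^2(1/\beta)$, then the factorization selects $\mathcal W^\dagger$ with probability at least $1-\beta$.*

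*Proof.* Put $T=(2\Lambda/N)^{-(N-2)/2}/(N-2)$ and $g=c_0\beta/\log(1/\beta)$, with $c_0$ small. Taking $C'$ large makes $R^g$ exceed any fixed power of $\Lambda$ and of $1/\beta$. Let $\tau_1$ be the end of round $0$.

**Step 1: no component is early.** In round $0$ we have $S_l=\gamma_{0,l}s$, where $s'=z$. Define

$$X=\Big|\sum\nolimits_{l\ge1}\gamma_{0,l}(p_l^2-q_l^2)\Big|+\sum\nolimits_{l\ge1}\gamma_{0,l}^2(p_l^2+q_l^2).$$

The chi-squared moment generating function and the first hypothesis give $\mathbb Ee^X\le C$. From (11) and $e^t-1-t\le\frac12t^2e^{|t|}$,

$$z_n^2\le z_n(0)^2+\tfrac12(e^{4|s|}-1)\mu^2,\qquad\mu^2:=p_0^2+q_0^2+X.$$

Equality holds for the system $y'=2\nabla(y^1\cdots y^N)$ in $\mathbb R^N$, started at $(|z_1(0)|,\dots,|z_{N-2}(0)|,\mu/\sqrt2,\mu/\sqrt2)$. That system therefore bounds $|s|$. Its initial squared norm is $V=\sum_nz_n(0)^2+\mu^2$. As in Step 2 of Proposition 1, it survives for time at least $(V/N)^{-(N-2)/2}/(2(N-2))$.

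A Chernoff bound with exponent $(1-g/2)/2$ gives

$$\Pr\big(V>2\Lambda(1+g)\big)\le Cg^{-N/2}R^{-1-g/4}.$$

So, except with probability $\beta/4$, no unbarred coordinates blow up before $(1-Cg)T/2$.

**Step 2: the barred coordinates are slow.** In the singular bases of $B_0$, the barred system in round $0$ has the same form, with leading coefficient $1$ in place of $2$. Step 1 applies with time doubled. So, except with probability $\beta/4$, every component has $\int\bar z=O(1)$ up to time $\min\{\tau_1,0.6T\}$. Up to that time,

$$\nu:=\sum\nolimits_n|\bar z_n|+\|\bar a-\bar a(0)\|+\|\bar b-\bar b(0)\|\le C\sqrt\Lambda.$$

By Gaussian concentration, except with probability $\beta/4$, all components and all $k$ satisfy

$$\|B_k\bar b(0)\|+\|B_k^\top\bar a(0)\|\le C\sqrt\Lambda,\qquad|\bar a(0)^\top B_k\bar b(0)|\le C\Lambda.$$

Then $\nu'\le C(\nu+\sqrt\Lambda)^{N-1}$ in every round. The barred coordinates thus stay bounded until time $\min\{\tau_1,0.6T\}+c_1T$, where $c_1$ does not depend on $c_0$. Up to this time the race follows the decoy path, and so has at most $K+1$ winners.

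**Step 3: there are many runners-up.** Define $\rho$ by $N\rho^2=2\Lambda(1-g)$. Call a component a *runner-up* if all $z_n(0)$, $a_0(0)$ and $b_0(0)$ are at least $\rho$, and

$$\sum\nolimits_{l\ge1}\gamma_{0,l}(p_l^2-q_l^2)\ge0,\qquad\sum\nolimits_{l\ge1}q_l^2\le4K,\qquad p_K^2\ge g\Lambda/2.$$

By symmetry and Markov's inequality, the first two displayed conditions hold together with probability at least $1/4$. Conditioning on the third can only increase this probability. A component is therefore a runner-up with probability at least $\Lambda^{-C}R^{-(1-g)}R^{-g/4}\ge R^{-1+g/2}$. Except with probability $\beta/4$, there are more than $K+1$ runners-up. Fix one that does not win within the time window of Step 2.

**Step 4: the runner-up bounds the length of the race.** In round $0$, as long as $s\ge0$, the terms $l\ge1$ in (11) have a nonnegative sum, because $e^t-1\ge t$. The term $l=0$ is at least $(e^{4s}-1)a_0(0)b_0(0)$. So $z_n^2\ge\rho^2e^{4s}$, and $s$ keeps increasing. Integrating $s'\ge\rho^{N-2}e^{2(N-2)s}$ gives

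$$e^{-2(N-2)s(\tau)}\le1-2(1-g)^{(N-2)/2}\,\tau/T.$$

Hence $\tau_1\le(1+Cg)T/2<0.6T$. By Steps 1 and 2, also $\tau_1\ge(1-Cg)T/2$. So the right hand side is at most $Cg$ at time $\tau_1$, and

$$z_n(\tau_1)\ge Z:=\rho\,(Cg)^{-1/(N-2)}.$$

The third hypothesis gives $Z^2\ge4K$.

After $\tau_1$, put $S=S_K-S_K(\tau_1)$. While $z>0$, all $S_l$ are nondecreasing, and the terms of (11) that involve $q_1,\dots,q_K$ lose at most $2K$ in total. Thus

$$z_n^2\ge\tfrac12Z^2+\tfrac14g\Lambda(e^{2S}-1),\qquad S'\ge c\beta z,$$

and in particular $z$ stays positive. If the race continued, the runner-up would blow up within an additional time

$$\frac C\beta\int_0^\infty\big(Z^2+g\Lambda(e^{2S}-1)\big)^{-(N-2)/2}dS\le\frac{C\log(1/g)}{\beta Z^{N-2}}\le\frac{Cg\log(1/g)}\beta\,T.$$

For small $c_0$ and $\beta$, this is less than $c_1T$. The runner-up does not win within the window, so the race must have finished. Theorem 1 completes the proof. ∎

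### A.6 Proof of Theorem 3

Normalize the loss so that its Hessian is entrywise multiplication by $1+\chi$. Entrywise products satisfy

$$\chi\cdot(v\otimes f\otimes h)=e\otimes J,\qquad\chi\cdot e^{\otimes3}=v\otimes\bar J,$$

where $J$ and $\bar J$ are matrices of norm one and rank $K$. Since $H/\sqrt K$ is orthogonal, the singular values of $J$ are the distinct numbers $c_l/\|c\|\asymp K^{-1/2}$, and those of $\bar J$ equal $K^{-1/2}$. The singular vectors of $J$ have the form $st$ times a function of $l$. Those of $\bar J$ have the form $s$ times a function of $l$. All of them are orthogonal to $e$, $f$ and $h$.

It follows that $\mathcal W^\dagger=e\otimes M^\dagger$, where $M^\dagger=2ee^\top+J$. This gives the rank and the error stated in Section 5.1.

Call a vector *even* or *odd* according to its behavior under $(s,t)\mapsto(-s,-t)$. The vector $e$ and the singular vectors of $J$ are even. The vectors $v,f,h$ and the singular vectors of $\bar J$ are odd. Multiplication by $\chi$ reverses parity in every mode.

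Suppose all vectors of a tuple have the same parity. Each term of a first order variation $\mathcal X$ has that parity in at least two of the three modes, and its product with $\chi$ has the opposite parity in those modes. Any two pairs of modes intersect, so $\langle\chi\cdot\mathcal X,\mathcal X\rangle=0$. That is,

$$\nabla^2\mathcal L[\mathcal X,\mathcal X]=\|\mathcal X\|^2. \tag{12}$$

**Part (i).** Let $u_1=(e,e,e)$ and $u_2=(v,f,h)$. Then

$$-\nabla\mathcal L(m_1[u_1]+m_2[u_2])=(2-m_1)\big([u_1]+v\otimes\bar J\big)+(1-m_2)\big([u_2]+e\otimes J\big).$$

The error terms have spectral norm $O(K^{-1/2})$, and their gradients vanish at $u_1$ and $u_2$. So the peaks of term $j$ are exactly the sign variants of $u_j$. By Lemma 6, exit paths through them converge to $2[u_1]$, to $[u_2]$, or to $\mathcal W^*$.

The first two limits are plateaus. Indeed, (12) holds there, the unlearned term is orthogonal to second order variations, and the error changes the Hessian only by $O(K^{-1/2})$. So the Hessian is positive definite modulo rescalings of the three vectors.

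Condition (P) therefore holds with $\delta=K^{-1/2}$. In the race, only the $4K$ coordinates per mode that are functions of the label move. We may thus apply Proposition 1(ii) with $4K$ in place of $d$. Its hypotheses hold for large $K$, because $R\ge16K^2$ and $\Lambda^{1+\varepsilon}\le\sqrt K$. Theorem 1 gives the claim.

**Part (ii).** The tensors $\mathcal W^\dagger$ and $\mathcal W^*$ agree on the observed entries. Hence

$$\mathcal L(e\otimes M)=\tfrac12\|M-M^\dagger\|^2,\qquad-\nabla\mathcal L(e\otimes M)=e\otimes(M^\dagger-M)+v\otimes B,$$

where $B$ is the entrywise product of $M^\dagger-M$ with $s_2s_3H_{l_2l_3}$.

Take $a_l,b_l$ to be the coordinates along the singular vectors of $M^\dagger$, whose singular values are $2=\gamma_0>\gamma_1>\dots>\gamma_K$. If $M$ is diagonal in these coordinates, then $B$ is odd in both modes, so it involves only barred coordinates. At the rank $k$ truncation of $M^\dagger$ we obtain (10) with $\gamma_{k,l}=\gamma_l$. Lemma 6, and Lemma 8 with (12) and $\mathcal D=0$, show that this is a decoy path to $\mathcal W^\dagger$.

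Finally, $\|B_k\|\le\sqrt5$ and $B_0=fh^\top+2\bar J$. Proposition 2 applies with $\beta=K^{-1/2}$. ∎

### A.7 Proof of Theorem 4

#### A.7.1 Construction

Let $\beta=\delta/6$. Take $K=\lceil4/\beta\rceil$ in part (i) and $K=d-2$ in part (ii). Choose orthonormal vectors $e=e_0,e_1,\dots,e_K,v$ in $\mathbb R^d$, and numbers $1\ge c_1>\dots>c_K\ge1/2$. Put

$$\mathcal U_l=e^{\otimes(N-2)}\otimes e_l\otimes e_l,\qquad\mathcal V=v^{\otimes N},\qquad\mathcal J=\sum\nolimits_{l=1}^Kc_l\,\mathcal U_l,\qquad\mathcal W^*=2\,\mathcal U_0+\mathcal V.$$

The measurements are an orthonormal basis of $\{\mathcal V,\mathcal J\}^\perp$, together with $\mathcal V+\beta\mathcal J$. With $P=\|\mathcal J\|^2\ge K/4\ge1/\beta$,

$$\nabla^2\mathcal L[\mathcal X,\mathcal X]=\|\mathcal X\|^2+2\beta\langle\mathcal V,\mathcal X\rangle\langle\mathcal J,\mathcal X\rangle+(\beta^2-1/P)\langle\mathcal J,\mathcal X\rangle^2. \tag{13}$$

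If $\mathcal X$ has rank at most $k$, so does its matrix slice along $e^{\otimes(N-2)}$. Hence $|\langle\mathcal J,\mathcal X\rangle|\le\sqrt k\|\mathcal X\|$, and $k$-RIP holds with parameter $3k\beta=k\delta/2$. The tensor $\mathcal W^\dagger=2\,\mathcal U_0+\mathcal J/(\beta P)$ has zero loss, rank $K+1$, and distance at least $1$ from $\mathcal W^*$.

For $\mathcal W$ in the span of the $\mathcal U_l$,

$$-\nabla\mathcal L(\mathcal W)=\varrho\mathcal V+2\,\mathcal U_0+\sigma\mathcal J-\mathcal W,\qquad\varrho=1-\beta\langle\mathcal J,\mathcal W\rangle,\quad\sigma=\beta\varrho+\langle\mathcal J,\mathcal W\rangle/P.$$

The loss is strictly convex on this span. Put

$$P_k=\sum_{1\le l<k}c_l^2,\qquad\sigma_k=\frac\beta{1-P_k/P+\beta^2P_k},\qquad\varrho_k=\frac{\sigma_k}\beta\Big(1-\frac{P_k}P\Big).$$

Then $0<\sigma_k\le1$ and $0\le\varrho_k\le1$. For $k\ge1$, the minimizer of the loss over $\operatorname{span}(\mathcal U_0,\dots,\mathcal U_{k-1})$ is $2\,\mathcal U_0+\sigma_k\sum_{1\le l<k}c_l\,\mathcal U_l$. For $k=K+1$ this is $\mathcal W^\dagger$.

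The negative gradients at zero and at these minimizers have the form (10), with $\gamma_{0,0}=2$, $\gamma_{k,l}=\sigma_kc_l$ for $l\ge1$, and $B_k=\varrho_kvv^\top$. First order variations are orthogonal to $\mathcal V$ and to $\mathcal U_l$ for $l\ge k$. So by (13), Lemma 8 applies for $k\le K$ with $\mathcal D=P^{-1/2}\sum_{1\le l<k}c_l\,\mathcal U_l$. Together with Lemma 6, this gives a decoy path to $\mathcal W^\dagger$.

#### A.7.2 Part (i)

For small $\beta$ we have $\beta^2P\le1$, and so $\sigma_k\ge\beta$. The hypotheses of Proposition 2 hold, and the claim follows.

#### A.7.3 Part (ii)

Measure time by the clock $\vartheta=\int\varrho_k\,d\tau$, noting that $\varrho_k>0$ for $k\le K$. In this clock, the $N$ coordinates along $v$ follow $y'=\nabla(y^1\cdots y^N)$. With probability $1-o(1)$, their initial squared norm is at most $4\Lambda$ for every component. They then stay bounded until $\vartheta=c_1\Lambda^{-(N-2)/2}$, and up to that time the race follows the decoy path.

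Put $z_*=\sqrt{\Lambda/(10N)}$. Call a component *favorable* if all $z_n(0)\ge z_*$, $|p_0|\ge|q_0|$, and for every $k\ge1$,

$$\sum\nolimits_{l\ge k}c_l(p_l^2-q_l^2)\ge-1,\qquad\sum\nolimits_{l\ge k}p_l^2\ge\tfrac12(K-k+1). \tag{14}$$

The first family of conditions concerns a walk with independent symmetric steps. By Lévy's maximal inequality, its probability is at least the probability that the full sum lies in $[-1,1]$. That sum is a difference of two independent copies of a variable with variance at most $2K$. Chebyshev's inequality and Cauchy–Schwarz show that the two copies fall in the same unit interval with probability at least $c/\sqrt K$.

The second family has probability at least $c$, since a walk with positive drift stays nonnegative forever with positive probability. Given the $q_l$, both events are increasing in the $p_l^2$, so by Harris's inequality they are positively correlated.

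A component is thus favorable with probability at least $cR^{-1/10}/\sqrt d$. Since $R\ge d^2$, the expected number of favorable components is at least $cd^{1.3}$. With probability $1-o(1)$ there are more than $K+1$, so one of them wins no round of the decoy path. We follow that component.

Let $S=\int z\sigma_k\,d\tau$, and let $\ell\ge1$ be the number of indices $l\ge1$ that are not yet learned. Each of these has $S_l=c_lS$. By (11) and (14), while $z>0$,

$$\frac{dz_n^2}{dS}\ge-1+\frac\ell4(e^S-1).$$

The count $\ell$ is nonincreasing, and $z_*$ is large. Writing $\psi(S)=e^S-1-S$ and integrating,

$$z_n^2\ge z_*^2-S+\tfrac14\ell\,\psi(S)\ge\tfrac12z_*^2+\tfrac18\ell\,\psi(S).$$

In particular, $z$ stays positive. Next, $d\vartheta=\varrho_k\,dS/(\sigma_kz)$ and $\varrho_k/\sigma_k\le4\ell/(\beta K)$. Since $\ell/\sqrt{1+\ell\psi}$ is increasing in $\ell$, the clock satisfies

$$\vartheta\le\frac C{\beta z_*^{N-3}}\int_0^\infty\frac{dS}{\sqrt{1+K\psi(S)}}\le\frac{C\log d}{\beta\sqrt d\,\Lambda^{(N-3)/2}}$$

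for as long as the race runs along the decoy path. When $\Lambda\le\delta^2d/(C\log^2d)$ with $C$ large, this bound is below $c_1\Lambda^{-(N-2)/2}$. The race therefore completes the decoy path before any coordinate along $v$ can blow up. By Theorem 1, the factorization selects $\mathcal W^\dagger$. ∎
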